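# THE TYPICAL NUMBER OF EXTREME RAYS OF THE NULL-SPACE CONE IN $\ell_1$ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovery of a non-negative $k$-sparse vector in $\mathbb R^n$ from $m$ measurements by $\ell_1$ optimization is decided by the extreme rays of a cone in the null-space of the measurement matrix. For a Gaussian null-space the expected number of these rays is classical. We study their typical number when $(m-k)/(n-k)\to a\in(0,1/2)$. It is exponentially large, but exponentially smaller than the expectation. Using a recent theorem on the spherical perceptron, we show that its exponent exists for every such $a$ and is a limit of perceptron free energies. For $a$ below an absolute constant we find the exponent in closed form, as a minimum over two real variables. This last result does not use the perceptron theorem.

**Index Terms:** compressed sensing, $\ell_1$ optimization, random cones, extreme rays

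## 1. INTRODUCTION

Let $\mathbf x\in\mathbb R^n$ be non-negative with $k$ nonzero entries, and let $A$ be an $m\times n$ matrix. One tries to recover $\mathbf x$ by solving

$$\min\|\mathbf x'\|_1\quad\text{subject to}\quad A\mathbf x'=A\mathbf x,\quad \mathbf x'\ge0.\tag{1}$$

As in [1], the null-space of $A$ has a basis with i.i.d. $\mathcal N(0,1)$ entries, and $k/n\to\beta$, $m/n\to\alpha$, with $\beta<\alpha<1$. Put

$$N=n-k,\qquad M=m-k,\qquad d=N-M,\qquad a=\lim\frac MN=\frac{\alpha-\beta}{1-\beta}.$$

Let $Z$ be the $N\times d$ matrix formed by the rows of the basis outside the support of $\mathbf x$, and let $E$ be the set of extreme rays of the cone $\{v:Zv\ge0\}$. These rays are the edges of the feasible polyhedron of (1) that leave $\mathbf x$. The thresholds of [1] come from a union bound over them, which in effect replaces their number by its mean

$$\mathbb E|E|=\binom N{M+1}2^{-M}=e^{N\Sigma_{\rm av}(a)+o(N)},\qquad \Sigma_{\rm av}(a)=H(a)-a\log2.\tag{2}$$

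Here $H(a)=-a\log a-(1-a)\log(1-a)$. We ask how many extreme rays there are for a *typical* matrix.

For $a>1/2$ there are none, by Wendel's theorem [2], so we assume $a<1/2$. The number $|E|$ is also the number of facets of the Donoho–Tanner cone spanned by the rows of $Z$. Expected face numbers of such cones go back to Cover and Efron [3], and their high-dimensional asymptotics are studied in [4, 5, 6]. Distributional results are obtained through Gale duality in [7]. For Gaussian polytopes, [8] shows that the number of facets is exponential with high probability. To our knowledge, the typical exponent of $|E|$ has not been determined for any $a\in(0,1/2)$.

We show that $\frac1N\log|E|$ converges in probability to a constant $\Sigma(a)$ for every $a\in(0,1/2)$ (Theorem 3). This step uses the perceptron theorem of the preprint [9]. We have $0<\Sigma(a)<\Sigma_{\rm av}(a)$ throughout, and $\Sigma(a)\to0$ as $a\uparrow1/2$, although $\Sigma_{\rm av}(1/2)=\frac12\log2$ (Theorem 4). Our main result (Theorem 5) is that, for $a$ below an absolute constant $a_0$, the exponent equals

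$$\Sigma_*(a)=\min_{r\ge0,\ \lambda>0}\Big\{\mathbb E\log\big(1+\lambda e^{r^2g^2/2}\Phi(rg)\big)-a\log\lambda-\frac{ar^2}2\Big\}.\tag{3}$$

Here $g$ is a standard normal variable, with distribution function $\Phi$ and density $\varphi$. Setting $r=0$ in (3) gives back $\Sigma_{\rm av}$. We do not compute $a_0$, and we do not claim (3) for all $a<1/2$.

The upper bound in (3) adapts Belius's covering method for spin glasses [11] and combines it with Gordon's inequality [10]. The lower bound follows the conditional second moment method of [12, 13, 14]. These methods estimate partition functions. We pass to exact counts of rays through an integral-geometric estimate and a rounding theorem.

## 2. NULL-SPACE CHARACTERIZATIONS

We write $|\cdot|$ for the Euclidean norm of a vector, and "w.h.p." for "with probability tending to one".

The range $W$ of $Z$ is a uniformly random subspace. We may therefore assume $W=\ker G$, where $G$ is an $M\times N$ standard Gaussian matrix, and identify $E$ with the extreme rays of $W\cap\mathbb R^N_+$. Almost surely, $W$ meets each coordinate subspace $\mathbb R^B$ with $|B|=M+1$ in a line. The rays correspond to the sets $B$ for which this line contains a positive vector.

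The line is uniformly distributed, which gives (2). Given that $B$ supports a ray, its unit generator $e$ is uniform on the positive part of the sphere of $\mathbb R^B$. Since $2/\pi>1/2$, there is an absolute $c_*>0$ such that, for large $M$,

$$\mathbb P\big(\|e\|_1<\sqrt{M/2}\ \big|\ B\text{ supports a ray}\big)\le e^{-c_*M}.\tag{4}$$

Let $\omega(T)=\mathbb E\sup_{h\in T}\langle \mathbf g,h\rangle$ denote Gaussian width. For closed subsets $S,T$ of the unit spheres, Gordon's inequality [10] and concentration give w.h.p.

$$\min_{y\in S}\max_{h\in T}\langle y,Gh\rangle\ge\omega(T)-\omega(S)-o(\sqrt N).$$

The same holds for $G^{\mathsf T}$. Together with the standard singular value bounds, this gives $c=c(a)>0$ such that w.h.p., for all $y$ and all unit $v$,

$$|(G^{\mathsf T}y)_+|\ge c\sqrt N|y|,\qquad\|G\|\le3\sqrt N,\qquad c\sqrt N\le|Zv|\le3\sqrt N.\tag{5}$$

Next, for each $\delta\in(0,a)$ there is $\eta>0$ such that w.h.p.

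$$\text{every nonzero }w\in W\text{ has more than }M-\delta N\text{ entries with }|w_i|\ge\eta|w|/\sqrt N.\tag{6}$$

To see this, fix $\lfloor M-\delta N\rfloor$ columns of $G$ and $\eta_0\in(0,1)$. By an $\eta_0$-net argument, the probability that $\|G\|\le3\sqrt N$ and these columns have a singular value below $\eta_0\sqrt N$ is at most $(3/\eta_0)^{M-\delta N}(C\eta_0)^M$. For small $\eta_0$ this survives a union bound over all column sets. If $w$ violated (6), deleting its small entries would give $\eta_0(1-\eta)\le3\eta$, which is false for $\eta=\eta_0/5$.

Let $q\in\mathbb R^N$ have entries $\Phi^{-1}(i/(N+1))$. Let $q^u$ be the rearrangement of $q$ ordered like $u$, with ties broken by index.

**Theorem 1 (Rearrangement)** *W.h.p. every $u\in W$ satisfies $\langle q^u,u\rangle\ge(\sqrt M-o(\sqrt N))|u|$.*

**Proof 1** Fix $\tau>0$ and let $T$ be the set of unit $u$ with $\langle q^u,u\rangle\le\sqrt M-\tau\sqrt N$. A standard Gaussian vector is at expected distance $o(\sqrt N)$ from a rearrangement of $q$. Hence $\omega(T)\le\sqrt M-\tau\sqrt N+o(\sqrt N)$, and Gordon's inequality gives $\min_{u\in T}|Gu|>0$ w.h.p. ■

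Call a set $B$ *$\varepsilon$-feasible* if some nonzero $w\ge0$ supported in $B$ has $|Gw|\le\varepsilon\sqrt N|w|$.

**Theorem 2 (Rounding)** *Let $a<1/2$. For every small $\delta>0$ there is $\varepsilon>0$ such that w.h.p. at most $e^{H(6\delta)N}|E|$ sets $B$ with $\big||B|-M\big|\le\delta N$ are $\varepsilon$-feasible.*

**Proof 2** The convex set $\{Gh:h\ge0,\ |h|\le1\}$ has support function $|(G^{\mathsf T}y)_+|$. By (5), it contains the ball of radius $c\sqrt N$. So for $w$ as in the definition there is $h\ge0$ with $w'=w+h\in W$ and $|h|\le\varepsilon|w|/c$.

By (6) with $\delta=a/2$, we have $\|w'\|_1\ge c'\sqrt N|w|$. Thus at most a fraction $C\varepsilon$ of the $\ell_1$ norm of $w'$ lies outside $B$, where $C=C(a)$. Since $w'$ is a sum of extreme vectors, some unit extreme vector $e$ has the same property, and so $\sum_{i\notin B}e_i\le C\varepsilon\sqrt N$.

Of the large entries of $e$ provided by (6), at most $C\varepsilon N/\eta$ lie outside $B$. For small $\varepsilon$ this is at most $\delta N$, and then $|B\,\triangle\operatorname{supp}e|\le6\delta N$. Each ray is this close to at most $e^{H(6\delta)N}$ sets. ■

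## 3. PROBABILISTIC ANALYSIS

### 3.1. Existence of the exponent

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. We use the following theorem of [9]. If $f$ is bounded and continuous and $N/d\to\kappa>0$, then

$$\frac1d\log\int e^{\sum_{i\le N}f(Z_iv)}\,d\sigma(v)$$

converges in probability to a constant $\mathcal P(\kappa,f)$. That paper identifies the constant by a variational formula; we need only the convergence.

For $\mu>1$ and $\varepsilon>0$ put

$$D(t)=\frac{\sqrt{2\pi}}\varepsilon\Big(1-\frac{|t|}\varepsilon\Big)_+,\qquad\chi(t)=\min\{1,t_+/\varepsilon\},\qquad V_{\mu,\varepsilon}=\mu D+\chi+\mu^{-1},$$

and let $\Xi=\int\prod_iV_{\mu,\varepsilon}(Z_iv)\,d\sigma$. Note that $\mathbb ED(g)\le1$. We claim that for every $\tau>0$, all large $\mu$, and all $\varepsilon\le\varepsilon_0(\mu,\tau)$, w.h.p.

$$\big|\log\Xi-d\log\mu-\log|E|\big|\le\tau N.\tag{7}$$

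Recall that $|E|\ge1$ w.h.p. [2].

*A volume estimate.* Fix a small $\delta>0$, put $j=\lceil\delta N\rceil$, and let $L$ be a set of $\ell=d-j$ rows. Under $\sigma$, the vector $Z_Lv$ has density

$$f_L(0)\big(1-|Z_L^+t|^2\big)_+^{(j-2)/2},$$

where $Z_L^+$ is the pseudoinverse. The factor $f_L(0)$ is proportional to $\det(Z_LZ_L^{\mathsf T})^{-1/2}$ and has mean $(2\pi)^{-\ell/2}$.

The determinant is a product of independent variables $\chi^2_{j+1},\dots,\chi^2_d$. For $|s|\le j/4$, the logarithm of its $s$-th moment is $s\sum_{i=j+1}^d\log i+O_\delta(s^2+|s|)$. Deviations by a factor $e^{\pm\tau N}$ therefore have probability $e^{-\Omega(N^2)}$. So w.h.p. $f_L(0)=(2\pi)^{-\ell/2}e^{o(N)}$ for all $L$ at once, and

$$I_L:=\int\prod_{i\in L}D(Z_iv)\,d\sigma\le e^{o(N)}.\tag{8}$$

The net argument for (6) also gives $\|Z_L^+\|\le C_\delta/\sqrt N$ for all $L$. Hence, for small $\varepsilon$, we have $I_L\ge2^{-j}e^{-o(N)}$. Moreover, under the measure integrated in (8), $v$ lies within $2C_\delta\varepsilon$ of a uniformly distributed unit vector of $\ker Z_L$.

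*Lower bound on $\Xi$.* Expand

$$\Xi=\sum_L\mu^{|L|}\int\prod_{i\in L}D(Z_iv)\prod_{i\notin L}\big(\chi(Z_iv)+\mu^{-1}\big)\,d\sigma.$$

For each ray, with unit generator $v_0$, choose $\ell$ of the $d-1$ zeros of $Zv_0$ as the set $L$. A given $L$ is chosen at most $e^{H(\delta)N}$ times.

Fix $\delta_1>0$. By (5) and (6), there is $\rho>0$ such that for $|v-v_0|\le\rho$ and small $\varepsilon$, at least $M-2\delta_1N$ indices outside $L$ have $\chi(Z_iv)=1$. These $v$ carry at least a fraction $(\rho/C)^j$ of $I_L$. The term indexed by $L$ is therefore at least

$$\mu^{d-2j-2\delta_1N}(\rho/2C)^je^{-o(N)}.$$

Given $\mu$, choose $\delta_1,\rho,\delta,\varepsilon$ small, in this order. We obtain $\Xi\ge\mu^d|E|e^{-\tau N}$.

*Upper bound on $\Xi$.* Now choose a new small $\delta$, then $\mu\ge4^{1/\delta}$, then $\delta'\le\delta$ with $\delta'\log\mu$ small, and finally $\varepsilon$. Expand

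$$\Xi=\sum_{L,F}\mu^{|L|-|F|}I(L,F),$$

where $L,F$ are disjoint and $I(L,F)$ integrates $D$ over the rows in $L$ and $\chi$ over the rows outside $L\cup F$.

By (5) and (6), terms with $|L|>d+\delta'N$ vanish. Since $\mathbb EI(L,F)\le1$, the terms with $|L|-|F|<d-\delta N$ total at most $N3^N\mu^{d-\delta N}\le\mu^d$ w.h.p.

In each remaining term, split $L=L'\cup T$ with $|L'|=\ell$. Then $|T|\le3\delta N$ and $|F|\le2\delta N$, so there are at most $e^{2H(3\delta)N}$ pairs $(T,F)$. Fix one. Call $L'$ *admissible* if some unit $v$ has $|Z_iv|\le\varepsilon$ on $L'$ and $Z_iv\ge0$ outside $L'\cup T\cup F$. Only admissible sets contribute. Admissibility, and the choice of a witness $v$, do not involve the rows in $T\cup F$.

Condition on the other rows and apply Markov's inequality twice. W.h.p. the following hold for all pairs $(T,F)$.

- We have $\sum_{L'}I(L'\cup T,F)\le Ne^{2H(3\delta)N}\sum_{L'\text{ admissible}}I_{L'}$.
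- At least half of the admissible sets have a witness with $|Z_{T\cup F}v|\le\delta^{1/4}\sqrt N$. Indeed, each fails with probability at most $e^{-\sqrt\delta N/4}$, and $\sqrt\delta/4>2H(3\delta)$ for small $\delta$.

For such a witness, let $w$ equal $(Zv)_+$ outside $L'$ and zero on $L'$. Then $|w-Zv|\le(\varepsilon+\delta^{1/4})\sqrt N$. So the complement of $L'$ is $C(\varepsilon+\delta^{1/4})$-feasible and has size $M+j$. Theorem 2 and (8) now give $\Xi\le\mu^d|E|e^{\tau N}$ when $\delta$ is small. This proves (7).

By [9], $\frac1N(\log\Xi-d\log\mu)$ converges in probability to a constant. Since $\tau$ in (7) is arbitrary, we obtain the following.

**Theorem 3 (Existence, every $a<1/2$)** *For $a\in(0,1/2)$, $\frac1N\log|E|$ converges in probability to*

$$\Sigma(a)=(1-a)\lim_{\mu\to\infty}\limsup_{\varepsilon\to0}\Big[\mathcal P\Big(\frac1{1-a},\log V_{\mu,\varepsilon}\Big)-\log\mu\Big].$$

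**Proof 3** Combine (7) with the theorem of [9], as above. ■

Nothing below uses [9].

### 3.2. Comparison with the mean

**Theorem 4 (Bounds, every $a<1/2$)** *For $a\in(0,1/2)$ there is $c(a)>0$ such that w.h.p.*

$$H(a)-2a\log2-o(1)\le\tfrac1N\log|E|\le\Sigma_{\rm av}(a)-c(a).$$

*If $a=\frac12-\epsilon$ with $\epsilon$ small, then also $\frac1N\log|E|\le C\epsilon^{1/3}\log(1/\epsilon)$ w.h.p., with $C$ absolute.*

**Proof 4** Let $b\in(2a,1)$. By [2] and Markov's inequality, w.h.p. at least half of all $\lfloor bN\rfloor$-sets contain the support of a ray. Double counting gives $|E|\ge\frac12\binom N{M+1}/\binom{\lfloor bN\rfloor}{M+1}$. Letting $b\downarrow2a$ gives the lower bound, which is positive by strict concavity of $H$.

For the upper bound, the event $|G\mathbf 1|^2\ge(1-a/4)NM$ holds w.h.p. Given that $B$ supports a ray with unit generator $e$, the rows of $G$ are standard Gaussian on $e^\perp$. Then $|G\mathbf 1|^2$ has the law of $(N-\|e\|_1^2)\chi_M^2$, so by (4) the event has conditional probability $e^{-\Omega(N)}$. The expectation of $|E|$ on this event is thus $e^{-\Omega(N)}\mathbb E|E|$, and Markov's inequality applies.

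Finally let $a=\frac12-\epsilon$. Since $|q_+|^2\sim N/2$, Theorem 1 puts every unit $u\in W\cap\mathbb R_+^N$ within $\sqrt{5\epsilon}$ of a rearrangement of $q_+/|q_+|$. Apply this to the normalized sum of two unit extreme vectors $e,e'$. It gives a set $S$ of $\lfloor N/2\rfloor$ indices on which both have norm at most $2\sqrt{5\epsilon}$.

Applied to $e$ itself, it shows that $N/2-O(t+\epsilon/t^2)N$ entries of $e$ exceed $t/\sqrt N$. Only $O(\epsilon/t^2)N$ of these lie in $S$, and the same holds for $e'$. Taking $t=\epsilon^{1/3}$, we find that any two supports differ in $O(\epsilon^{1/3})N$ places. ■

### 3.3. The closed form

From now on $a$ is small. The conditions imposed on it below involve only absolute constants. Put

$$R(x)=e^{x^2/2}\Phi(x)=\int_0^\infty e^{xt}\varphi(t)\,dt,\qquad\psi=\log(1+\lambda R),\qquad p=\frac{\lambda R}{1+\lambda R}.$$

Let $\nu_x$ be the law with an atom $1-p(x)$ at zero and density $\lambda\varphi(t)e^{xt-\psi(x)}$ on $t>0$. Its mean is $\psi'(x)$ and its variance is $\psi''(x)$. Since $R''=R+xR'$,

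$$\psi''+\psi'^2=p+x\psi'.\tag{9}$$

A normal law $\mathcal N(x,1)$ conditioned to be positive has mean at most $x_++1$ and variance at most $1$. Hence, for $\lambda\le1$,

$$0<\psi'\le\min\{\lambda R',\,x_++1\},\qquad0<\psi''\le\min\{\lambda R'',\,C/\lambda\}.\tag{10}$$

**Lemma 1** *For small $a$ the minimum in (3) is attained. At a minimizer, $X=rg$ satisfies*

$$\mathbb Ep(X)=\mathbb E\psi''(X)=a,\qquad Q:=\mathbb E\psi'(X)^2=\mathbb EX\psi'(X)=ar^2.$$

*As $a\to0$, we have $\lambda\sim2a$, $r^2\sim2a/\pi$, and $\Sigma_{\rm av}-\Sigma_*\sim a^3/\pi^2$.*

**Proof** Write $\mathcal F(r,\lambda)$ for the objective in (3). For fixed $r$, the optimal $\lambda$ solves $\mathbb Ep(rg)=a$.

Let $\zeta=\operatorname{sign}(|g|-\operatorname{median}|g|)$ and $c_1=\mathbb Eg^2\zeta>0$. For $\kappa\in[0,1]$, put $\tilde p=2a\Phi(rg)(1+\kappa\zeta)$. Then $\mathbb E\tilde p=a$ and $\tilde p\le4a$. Using

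$$\log(1+t)\ge H(\tilde p)+\tilde p\log t\ge\tilde p\log(t/\tilde p)+\tilde p-\tilde p^2,$$

we get

$$\mathcal F\ge a-a\log2a-16a^2+a\big(c_1\kappa r^2/2-\kappa^2\big).$$

On the other hand, $\min_\lambda\mathcal F(0,\lambda)=\Sigma_{\rm av}\le a-a\log2a$. Taking $\kappa=\min\{1,c_1r^2/4\}$ shows that only $r^4=O(a)$ can compete. So the minimum is attained, and $r\to0$.

By (9) and Gaussian integration by parts,

$$\frac{d}{d(r^2)}\min_\lambda\mathcal F=\tfrac12(\mathbb E\psi''-a)=\tfrac12\big(r^2\,\mathbb E\psi''-\mathbb E\psi'^2\big).\tag{11}$$

This is negative at $r=0$, so it vanishes at the minimizer. That gives the identities.

As $r,a\to0$, dominated convergence gives $\lambda\sim2a$ and $\mathbb E\psi'^2\sim\lambda^2\varphi(0)^2\sim2a^2/\pi$. For $r^2=O(a)$, the right side of (11) is thus $\frac12(ar^2-2a^2/\pi)+o(a^2)$. Integrating proves the last claim. ■

Fix this minimizer, so that

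$$\Sigma_*=\mathbb E\psi(X)-a\log\lambda-Q/2=a\log(1/a)+O(a).$$

Given $X$, let $w_0$ have law $\nu_X$, and put $\xi_0=w_0-\psi'(X)$.

**Lemma 2** *For small $a$ the following hold.*

(a) *For $0\le\theta\le1$: $\ \mathbb E\psi(X-\theta\psi'(X))\le\mathbb E\psi(X)-\theta Q+\theta^2Q/2$.*

(b) *For $0\le\theta\le1-a^{3/4}$: $\ \mathbb E\sup_u[\psi(X+\theta u)-\theta u^2/2]\le\mathbb E\psi(X)+\dfrac{\theta Q}{2(1-\theta)}$.*

(c) *$\mathbb E\psi''(X)^2\le a/2$ and $\mathbb Ew_0^4=O(a)$.*

(d) *For $|\theta|\le\frac12$: $\ \mathbb E[\psi(X+\theta\xi_0)-\psi(X)-\theta\xi_0\psi'(X)]\le a\theta^2/3$.*

**Proof** The function $R''$ is increasing and is at most $C(1+x^2)e^{x^2/2}$. The variance of $X$ is $O(a)$, and $Q$ is of order $a^2$.

Part (c) follows from (10) and the density of $\nu_x$. In (a), the Taylor remainder is at most $\theta^2\lambda^3\mathbb E[R'^2R'']/2=O(a^3)\theta^2$. In (d), the left side is at most

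$$\tfrac12\theta^2\lambda\,\mathbb E\big[\xi_0^2R''(w_0/2+2|X|+1)\big].$$

The atom contributes $O(a^2)$ to the last expectation and the density contributes $O(a)$. So the left side is $O(a^2)\theta^2$.

For (b), fix $x$ and $\theta>0$, and put $z=x+\theta u$. Since $z^2\le\theta u^2+x^2/(1-\theta)$,

$$\psi(z)-\theta u^2/2\le\log(e^{-z^2/2}+\lambda)+\frac{x^2}{2(1-\theta)}.\tag{12}$$

A maximizer satisfies $u=\psi'(z)>0$. If $\psi''\le\Gamma$ on $[x,z]$ and $\theta\Gamma\le\frac12$, Taylor's formula bounds the supremum by

$$\psi(x)+\tfrac12\theta\psi'(x)^2+\theta^2\Gamma\psi'(x)^2.\tag{13}$$

Suppose first that $x^2\le a^{3/4}$. The right side of (12) is then negative for $z\ge2$, whereas $\psi(x)>0$. So $z<2$, and (13) holds with $\Gamma=\lambda R''(2)=O(a)$.

For other $x$, take $\Gamma=C/\lambda$. Use (13) if $\theta\Gamma\le\frac12$. Otherwise use (12), multiplied by $4\theta^2\Gamma^2>1$. In all cases the supremum is at most

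$$\psi(x)+\tfrac12\theta\psi'(x)^2+\theta^2\Big[O(a)\psi'(x)^2+O(a^{-3})(1+x^2)\mathbf 1_{\{x^2>a^{3/4}\}}\Big].$$

The bracket has expectation $o(a^2)$, which is at most $Q/2$. Finally, $\theta+\theta^2\le\theta/(1-\theta)$. ■

#### Upper bound

*A test vector.* For $|u|\le200\sqrt M$, define $s\ge0$ by $|u|^2=s^2QN$. Then $s\le a^{-3/4}$. Put $x=rq^u$ and

$$z(u)=\begin{cases}x+(1-1/s)u,&s\ge1,\\ x-(1-s)\psi'(x),&s<1.\end{cases}$$

We have $|z(u)|\le C\sqrt N$. If $u$ satisfies the inequality of Theorem 1, then $\langle x,u\rangle\ge sQN-o(N)$. We claim that in this case $z=z(u)$ satisfies

$$\sum_i\psi(z_i)-\langle z,u\rangle+\tfrac12|u|^2\le N\big(\mathbb E\psi(X)-Q/2\big)+o(N).\tag{14}$$

Averages over the entries of $x$ converge to the expectations in Lemma 2, uniformly in $\theta$. For $s\ge1$, put $\theta=1-1/s$. The left side of (14) equals

$$\sum_i\big[\psi(x_i+\theta u_i)-\theta u_i^2/2\big]-\langle x,u\rangle+\frac{|u|^2}{2s}.$$

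By (b), this is at most $N[\mathbb E\psi+(s-1)Q/2-sQ+sQ/2]+o(N)$, which is (14).

For $s<1$, put $\theta=1-s$. Part (a) and $\langle\psi'(x),u\rangle\le sQN+o(N)$ give the bound $N[\mathbb E\psi+Q(-\theta+\theta^2/2-s+\theta s+s^2/2)]+o(N)$. This is again (14).

*Sorting the rays.* Fix an integer $J$. For an extreme vector $e$, we build subspaces $U_j\subset W$ and $Y_j\subset W^\perp$, starting from $U_0=Y_0=\{0\}$. Let $\Pi_j$ be the projection onto $U_j^\perp$. Step $j$ is as follows.

1. If $|\Pi_je|<|e|/100$, stop and call $e$ *aligned*.
2. Otherwise scale $e$ so that $|\Pi_je|=\sqrt M$. Round the coordinates of $e-\Pi_je$ to integers, in the Gram–Schmidt basis of $U_j$. Call the result $u_j$, and put $z_j=z(u_j)$.
3. If $\langle z_j,\Pi_je\rangle\ge-|z_j||e|/\sqrt J$, stop and call $e$ *flat*.
4. Otherwise adjoin the $W$-component of $z_j$ to $U_j$ and its $W^\perp$-component to $Y_j$.

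When the procedure continues, $\langle z_j,\Pi_{j+1}e\rangle=0$, and so $|(\Pi_j-\Pi_{j+1})e|>|e|/\sqrt J$. These increments are orthogonal, so the procedure stops at some $j<J$. The list of rounded coordinates, which we call the *history*, takes $N^{O(J^2)}$ values. It suffices to bound the number of rays with each history.

*Aligned rays.* By (4), the expected number of unit extreme vectors with $\|e\|_1<\sqrt{M/2}$ is at most $e^{N(\Sigma_{\rm av}-c_*a)+o(N)}$. This is below $e^{N\Sigma_*}$ by Lemma 1.

Every other unit extreme vector has at least $M/5$ entries above $1/(4\sqrt M)$, by Cauchy–Schwarz. If it is aligned, it lies within $1/50$ of a point $f$ in a net of the unit ball of $U_j$, whose size depends only on $J$. Hence at least $M/6$ elements of its support lie in $\{i:f_i\ge1/(8\sqrt M)\}$, a set of size at most $64M$. The number of such supports has exponent at most $64a\log2+H(5a/6)$, which is less than $\Sigma_*$ for small $a$.

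*Flat rays.* Fix a history ending at step $j$, and drop the index $j$. Condition on the projections onto $W$ of $z_0,\dots,z_{j-1}$. They determine $U,Y,u,z$. By rotation invariance, $W=U\oplus W'$, where $W'$ is uniform in $(U+Y)^\perp$ with codimension $M-\ell$ and $\ell=\dim Y$. We may assume that $u$ satisfies (14).

Let $|B|=M+1$ and $S_B=\mathbb R^B\cap Y^\perp$. Nonzero vectors of $W^\perp$ have fewer than $M$ zeros, so $\dim S_B=M+1-\ell$. If $U\cap\mathbb R^B\ne\{0\}$, then $B$ supports no flat ray. Otherwise $\Pi$ is injective on $S_B$, and $W'$ meets $\Pi S_B$ in a uniformly random line.

Let $T_B\subset S_B$ be the cone of non-negative vectors that at this step are not aligned, round to $u$, and are flat. The probability that $B$ supports a ray in $T_B$ is at most twice the Gaussian measure of $\Pi T_B$ in $\Pi S_B$. Since $\Pi$ contracts volume, this probability is at most

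$$C\int_{T_B\cap\{||\Pi w|-\sqrt M|\le1\}}(2\pi)^{-(M+1-\ell)/2}e^{-|\Pi w|^2/2}\,dw.$$

On this domain $|w|\le C\sqrt N$ and $|w-\Pi w-u|=O_J(1)$. Flatness then gives

$$-\tfrac12|\Pi w|^2\le-\tfrac12|w|^2+\langle z,w\rangle+\tfrac12|u|^2-\langle z,u\rangle+CN/\sqrt J+o(N).$$

To pass from $S_B$ to $\mathbb R^B$, use the map $(w,t)\mapsto w+t+\mathbf 1_B/N$, where $t$ ranges over the ball of radius $1/N$ orthogonal to $S_B$ in $\mathbb R^B$. This map preserves volume, lands in $\mathbb R_+^B$, and changes the exponent by $O(1)$. The probability is therefore at most

$$\exp\Big(\tfrac12|u|^2-\langle z,u\rangle+CN/\sqrt J+o(N)\Big)\prod_{i\in B}R(z_i).$$

Now $\sum_B\prod_{i\in B}R(z_i)\le\lambda^{-M-1}e^{\sum_i\psi(z_i)}$. By (14), the expected number of flat rays with this history is at most $\exp(N\Sigma_*+CN/\sqrt J+o(N))$. Since $J$ is arbitrary, Markov's inequality gives w.h.p.

$$\log|E|\le N\Sigma_*+o(N).\tag{15}$$

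#### Lower bound

*A center.* Fix $\varepsilon>0$ and put $\hat G=G/\sqrt M$. Starting from $u^0=\sqrt Q\,\mathbf 1$ and $b^{-1}=0$, iterate

$$b^t=\hat Gu^t+\omega_tb^{t-1},\qquad x^{t+1}=u^t-\hat G^{\mathsf T}b^t,\qquad u^{t+1}=\psi'(x^{t+1}),$$

where $\omega_t=\frac1M\sum_i\psi''(x_i^t)$ for $t\ge1$. The function $\psi'$ is Lipschitz, so state evolution [15, Theorem 2 and Lemma 1] applies. It says that the empirical law of $(x^t,x^{t+1})$ converges, with second moments, to a centered Gaussian law. It also says that

$$\lim\frac{\langle x^{s+1},x^{t+1}\rangle}N=\lim\frac{\langle b^s,b^t\rangle}M=\lim\frac{\langle u^s,u^t\rangle}M.$$

By Lemma 1, all the variances equal $r^2$, and $\omega_t\to1$.

For jointly Gaussian copies $X,X'$, the Hermite expansion gives $\mathbb E(\psi'(X)-\psi'(X'))^2\le\mathbb E\psi''(X)^2\,\mathbb E(X-X')^2$. By (c), the limit of $|b^t-b^{t-1}|^2/M$ is therefore at least halved at each step. So for a large fixed $t$, the vectors $x=x^t$ and $u=\psi'(x)$ satisfy $|Gu|\le\varepsilon M$ w.h.p.

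Condition on the iterates, which amount to finitely many adaptive linear observations of $G$. We may work with iterates for which the limits above hold. Let $U'$ be the span of the vectors $u^s$ $(s\le t)$ and $G^{\mathsf T}b^s$ $(s<t)$. By Gaussian conditioning, there is a standard Gaussian matrix $\tilde G$, independent of the iterates, such that on $U'^\perp$ the matrix $G$ equals $\tilde G$ followed by an orthogonal projection. Thus, for all $\xi$,

$$|G\xi|\le|\tilde G\xi|+(\|G\|+\|\tilde G\|)\,|P_{U'}\xi|.\tag{16}$$

*Overlaps.* Let $\nu=\bigotimes_i\nu_{x_i}$ and write $\xi=w-u$. By the law of large numbers, there is a set $\mathcal T$ with $\nu(\mathcal T)\to1$ on which, uniformly:

- the empirical law of $(x_i,w_i)$ converges, with second moments, to that of $(X,w_0)$;
- $|\operatorname{supp}w|=M+o(N)$ and $|P_{U'}\xi|=o(\sqrt N)$.

On $\mathcal T$, Lemma 1 gives $|\xi|^2=M+o(N)$, $|w|^2=(a+Q)N+o(N)$ and $\langle x,w\rangle=QN+o(N)$. So the density of $\nu$ on $\mathbb R^{\operatorname{supp}w}$ at $w\in\mathcal T$ is $(2\pi e)^{-M/2}e^{-N\Sigma_*+o(N)}$.

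Fix $w'\in\mathcal T$, and let $\varrho$ be the cosine of the angle between $\xi$ and $\xi'=w'-u$. Let $0\le s\le s_1:=1/(1+\varepsilon^2)$. The points $w\in\mathcal T$ with $|\varrho|\ge s$ are covered by $O(\sqrt N)$ balls of radius $\sqrt{M(1-s^2)}+o(\sqrt N)$. Comparing volumes gives, for every $B$,

$$\nu\big(w\in\mathcal T:\operatorname{supp}w=B,\ |\varrho|\ge s\big)\le e^{-N\Sigma_*+o(N)}(1-s^2)^{M/2}.\tag{17}$$

We claim that also

$$\nu\big(w\in\mathcal T:|\varrho|\ge s\big)\le e^{o(N)}(1-s^2)^{M/2}.\tag{18}$$

For $s\le\frac12$, apply Chernoff's bound to $\langle\xi,\xi'\rangle$, using (d) with $\theta=\pm s$. This gives $e^{-2s^2M/3+o(N)}$, which suffices because $-\log(1-s^2)\le4s^2/3$.

For $s>\frac12$, we have $\langle w,w'\rangle\ge M/3$, since $|u|^2=O(a)M$ and $w,w'\ge0$. By (c), entries above a large absolute constant contribute at most $M/1000$ to each of $|w|^2$ and $|w'|^2$. Hence the two supports share at least $c_2M$ indices, with $c_2>0$ absolute. The number of such supports $B$ has exponent at most $a\log2+H((1-c_2)a)$, which is less than $\Sigma_*$ for small $a$. Summing (17) over these $B$ proves (18).

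*Second moment.* Put $\hat\xi=\xi/|\xi|$ and

$$h(w)=(1+\varepsilon^{-2})^{M/2}e^{-|\tilde G\hat\xi|^2/2\varepsilon^2}\,\mathbf 1_{\{|\tilde G\hat\xi|\le2\varepsilon\sqrt M\}}.$$

Gaussian integration gives

$$\mathbb Eh(w)\to1,\qquad\mathbb Eh(w)h(w')\le(1-s_1^2\varrho^2)^{-M/2}.$$

Let $\Theta_B$ be the $\nu$-integral of $h$ over $\{w\in\mathcal T:\operatorname{supp}w=B\}$, and let $\Theta=\sum_B\Theta_B$. Split the range of $\min\{|\varrho|,s_1\}$ into short intervals. Then (17) and (18) give

$$\mathbb E\Theta\to1,\qquad\mathbb E\Theta^2\le e^{o(N)},\qquad\mathbb E\sum_B\Theta_B^2\le e^{-N\Sigma_*+o(N)}.$$

Fix $\tau>0$. By the Paley–Zygmund inequality, $\Theta\ge\frac12$ with probability $e^{-o(N)}$. Outside an event of probability $e^{-\Omega(N)}$, we have $\sum_B\Theta_B^2\le\frac14e^{-N(\Sigma_*-\tau)}$ and $\|G\|,\|\tilde G\|\le3\sqrt N$. When all of these hold, Cauchy–Schwarz yields at least $e^{N(\Sigma_*-\tau)}$ sets $B$ with $\Theta_B>0$. Each has size $M+o(N)$. Each is $4\varepsilon$-feasible, by (16) and $|Gu|\le\varepsilon M$.

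The matrices with this many such sets thus have Gaussian measure at least $e^{-o(N)}$. By Gaussian concentration, $G$ is w.h.p. within Frobenius distance $o(\sqrt N)$ of one of them. The same sets are then $5\varepsilon$-feasible for $G$. Theorem 2, with $\delta$, $\varepsilon$ and $\tau$ small, gives w.h.p.

$$\log|E|\ge N\Sigma_*-o(N).\tag{19}$$

**Theorem 5 (Closed form, small $a$)** *There is an absolute constant $a_0>0$ with the following property. If the null-space is Gaussian and $0<a=(\alpha-\beta)/(1-\beta)<a_0$, then $\frac1N\log|E|$ converges in probability to $\Sigma_*(a)$, defined in (3). In particular, this holds for all $\beta<\alpha$ when $\alpha<a_0$. As $a\to0$,*

$$\Sigma_*(a)=H(a)-a\log2-(1+o(1))\,a^3/\pi^2.$$

**Proof 5** Combine (15), (19) and Lemma 1. ■

## 4. CONCLUSION

For every $a\in(0,1/2)$, the mean number of extreme rays that enters the union bound of [1] is carried by atypical matrices. The typical number has its own exponent, which vanishes as $a\uparrow1/2$ and is given by (3) for small $a$. We leave open the largest range on which (3) holds, as well as the corresponding problem for Bernoulli null-spaces.
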